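# Mixing Time Enters the Exponent When Learning Monotone Text Sources

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Sample complexity bounds for next-token prediction typically multiply a dimension of the hypothesis class by the mixing time of the source. But a source writes its own contexts, so its mixing time may also limit how much of the class those contexts expose. We quantify this effect for binary sources whose next-token probability is a monotone function of the last $m$ tokens. Suppose the mixing time is at most $T$, where $2m\le T\le 2^m$. For every sufficiently small constant squared error, the number of tokens necessary and sufficient for learning is

$$\exp\big(\tilde\Theta(\min\{\sqrt T,\,m\})\big),$$

where $\tilde\Theta$ hides powers of $\ln m$. Squaring the mixing time can therefore raise the cost of learning the same class from $\exp(\tilde\Theta(\sqrt m))$ to $\exp(\tilde\Theta(m))$.

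## 2 Introduction

Snoeck [2025] models text as the output of a next-token rule run on its own past, and measures error under the stationary distribution of that rule. In the tradition of Yu [1994], the resulting sample complexity is proportional to the pseudo dimension times the mixing time. Other work weakens the role of mixing under additional assumptions [Ziemann and Tu, 2022], or estimates the whole transition table of a binary source [Skorski, 2026]. Snoeck's model has a feature that a dimension bound does not use: the target determines the distribution of its inputs. This suggests a question. *Can a class of exponential dimension be learned from subexponentially many tokens because its members must generate their own contexts, and how fast must they mix for this to happen?*

We answer the question for monotone sources, in which changing a past token from 0 to 1 never makes the next 1 less likely. These are also called attractive chains, and they are a standard model of long memory [Bramson and Kalikow, 1993]. Their pseudo dimension is exponential in the context length $m$. With independent, uniformly distributed inputs, monotone functions can be learned to small constant error from $\exp(\tilde O(\sqrt m))$ examples [Bshouty and Tamon, 1996], and this is nearly optimal [Blais et al., 2015]. Kanade and Mossel [2015] and Chandrasekaran et al. [2026] extend spectral and low-degree methods to certain correlated input distributions. Here, however, the input distribution is unknown and is produced by an arbitrary monotone rule.

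The main result is that the exponent for self-generated text is $\min\{\sqrt T,m\}$, up to logarithmic factors, for $2m\le T\le 2^m$ and small constant error. It has two parts. First, for a monotone source with any initial distribution, $\exp(\tilde O(\sqrt T))$ tokens suffice to estimate the error of every monotone model at once, even where uniform convergence of the empirical error fails. Second, $\sqrt T$ cannot be replaced by the classical $\sqrt m$: a monotone source can collect randomness over many context lengths and use it to hide a much larger table. To our knowledge, neither statement about monotone sources was previously known. The result concerns sample size only. Our estimator is not computationally efficient, and the constants are far from optimized.

## 3 Preliminaries

We use the model of Snoeck [2025] with vocabulary $\{0,1\}$, and write $v_{a:b}=(v_a,\dots,v_b)$. A source $f$ of context length $m$ is given by a function $F:\{0,1\}^m\to[0,1]$. Starting from a context drawn from an arbitrary initial distribution, it sets $v_t=1$ with probability $F(v_{t-m:t-1})$. The learner receives $v_{1:M}$. A model $g$ is given in the same way by a function $G$. Models with shorter contexts are included, since $G$ may ignore its oldest inputs.

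The windows $v_{t:t+m}$ form a Markov chain on $\{0,1\}^{m+1}$. Let $\pi^{(m+1)}$ be a stationary distribution of this chain and let $\pi$ be the law of its first $m$ coordinates. The error of a model is

$$er(f,g)=\mathbb E_{v\sim\pi}\big[(F(v)-G(v))^2\big].$$

**Definition 1.** *The **mixing time** of $f$ is the least $t$ such that, from every starting window, the law of the window $t$ steps later is within total variation distance $1/4$ of $\pi^{(m+1)}$.*

The mixing time is always at least $m+1$. If it is at most $T$, the stationary distribution is unique and the distance after $T\lceil\log_2(1/\eta)\rceil$ steps is at most $\eta$ [Levin and Peres, 2017, section 4.5].

Binary strings are ordered coordinatewise. A map is *monotone* if it preserves order, an *up-set* is a set with a monotone indicator, and an *antichain* is a set of pairwise incomparable strings. We call $f$ monotone if $F$ is, and likewise for $g$.

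**Definition 2.** *Let $\mathcal F(m,T)$ be the set of monotone sources with context length $m$ and mixing time at most $T$. The **sample complexity** $M^*(m,T,\epsilon)$ is the least $M$ for which some algorithm, given $v_{1:M}$, outputs a model $g$ with $er(f,g)\le\epsilon$ with probability at least $2/3$, for every $f\in\mathcal F(m,T)$ and every initial distribution. The output need not be monotone.*

We use the Azuma–Hoeffding inequality in the following form. A sum of $k$ adapted $[0,1]$-valued variables differs from the sum of their conditional means by more than $ak$ with probability at most $2e^{-2a^2k}$. We also use the Chernoff bound $\mathbb P[B\ge x]\le2^{-x}$, valid for binomial $B$ and $x\ge6\,\mathbb EB$.

## 4 Main Result

Monotone models shatter every antichain, so their pseudo dimension is at least $\binom m{\lfloor m/2\rfloor}$. This is a real obstacle for the empirical error, even on the fastest mixing source.

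**Observation 3.** *Let $F\equiv1/2$, and take at most $\frac1{10}(4/3)^{m/2}$ disjoint windows at fixed positions. With probability at least $0.99$, some monotone $g$ predicts the last token of every window exactly and has $er(f,g)=1/4$.*

Indeed, two independent contexts satisfy $u\le u'$ with probability $(3/4)^m$. The observed contexts are therefore pairwise incomparable with probability at least $0.99$, and then a monotone $\{0,1\}$-valued $G$ fits all the labels. Our estimator avoids this problem by exploiting the monotonicity of the source as well.

**Theorem 4.** *There are absolute constants $C,c,\epsilon_0>0$ with the following properties.*

*(a) Let $T\ge m+1$ and $\epsilon,\delta\in(0,1/2)$, and suppose that*

$$M\ge\frac{CT\ln(1/\epsilon)}{\epsilon^2}\Big(d+\ln\frac1\delta\Big),\qquad d=\min\Big\{2^m,\ \exp\Big(\frac{C\sqrt T}{\epsilon}\ln^3\frac T\epsilon\Big)\Big\}.$$

*There is an estimate $\widetilde{er}$, computed from $v_{1:M}$, such that for every $f\in\mathcal F(m,T)$ and every initial distribution,*

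$$\mathbb P\big[\,|\widetilde{er}(g)-er(f,g)|\le\epsilon\ \text{ for all monotone } g\,\big]\ge1-\delta .$$

*(b) Let $m\ge C$ and $T\ge2m$, and suppose that*

$$M\le\exp\big(c\min\{\sqrt T,m\}/\ln^5m\big).$$

*For every algorithm there is an $f\in\mathcal F(m,T)$ with $0.45\le F\le0.55$ such that, given a stationary sample of length $M$, the output has error greater than $\epsilon_0$ with probability at least $0.99$.*

*Consequently, for fixed $\epsilon\le\epsilon_0$ and $2m\le T\le2^m$, we have $\ln M^*(m,T,\epsilon)=\tilde\Theta(\min\{\sqrt T,m\})$.*

For example, $T=m^\alpha$ with $1<\alpha\le2$ gives $M^*=\exp(m^{\alpha/2+o(1)})$. No product of a class complexity and a polynomial in $T$ describes this behavior. Part (a) also applies to any class $\mathcal G$ of monotone models, whether or not it contains $f$: minimizing $\widetilde{er}$ over $\mathcal G$ to within $\epsilon$ gives error at most $\inf_{g\in\mathcal G}er(f,g)+3\epsilon$.

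For part (a), we compare distributions only on up-sets:

$$\rho(\mu,\nu)=\max_{A\text{ an up-set}}|\mu(A)-\nu(A)|.$$

Integrating over level sets gives $|\mathbb E_\mu h-\mathbb E_\nu h|\le\rho(\mu,\nu)$ for every monotone $h$ with values in $[0,1]$. The next lemma shows that monotone images of fair coins have a small cover in this distance. Its proof sandwiches a monotone function between two biases, as Lifshitz [2018] does with juntas. We use polynomial thresholds and a bias gap of order $N^{-1/2}$.

**Lemma 5.** *Let $\eta\in(0,1/2]$ and $D=\lceil\eta^{-1}\sqrt N\ln(2r/\eta)\rceil$. There is a set $\mathcal N$ of distributions on $\{0,1\}^r$, with $\log_2|\mathcal N|\le r(N+1)^{D+1}$, such that for uniform $X$ and every monotone $\Phi:\{0,1\}^N\to\{0,1\}^r$, the law of $\Phi(X)$ is within $\rho$-distance $2\eta$ of a member of $\mathcal N$.*

*Proof of lemma 5.* Write the domain as $\{-1,1\}^N$ and put $\gamma=\eta/\sqrt N$. Obtain $X^+$ from $X$ by setting each coordinate to $+1$ independently with probability $\gamma$. Obtain $X^-$ in the same way with $-1$. The $\chi^2$-divergence of either law from the uniform law is $(1+\gamma^2)^N-1\le2\eta^2$, so either is within total variation distance $\eta$ of uniform.

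Fix an output coordinate $\phi$ of $\Phi$, and define

$$a(x)=\mathbb P[\phi(X^-)=1\mid X=x],\qquad b(x)=\mathbb P[\phi(X^+)=0\mid X=x].$$

Since $X^-\le X\le X^+$ and $\phi$ is monotone, $a(x)b(x)=0$ for every $x$.

The functions $\chi_S(x)=\prod_{i\in S}\frac{x_i-\gamma}{\sqrt{1-\gamma^2}}$ form an orthonormal basis under the law of $X^+$, and

$$\mathbb E[\chi_S(X^+)\mid X]=\Big(\frac{1-\gamma}{1+\gamma}\Big)^{|S|/2}\prod_{i\in S}X_i .$$

The multiplier is at most $e^{-\gamma|S|}$. Expanding $1-\phi$ in this basis shows that the part of $b$ of degree above $D$ has $L_2$ norm at most $e^{-\gamma D}$. The same holds for $a$ by symmetry.

Let $p$ be the part of $a-b$ of degree at most $D$, and let $\psi=\mathbb 1[p>0]$. The inequalities $\phi(X^-)\le\psi(X)\le\phi(X^+)$ fail with probability at most

$$\mathbb E\big[a\,\mathbb 1[p\le0]+b\,\mathbb 1[p>0]\big]\le\mathbb E|a-b-p|\le2e^{-\gamma D}\le\eta/r,$$

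where the first step uses $ab=0$. Doing this for each output coordinate gives a map $\Psi$ with $\Phi(X^-)\le\Psi(X)\le\Phi(X^+)$ with probability at least $1-\eta$. Hence, for every up-set $A$,

$$\mathbb P[\Psi(X)\in A]\le\mathbb P[\Phi(X^+)\in A]+\eta\le\mathbb P[\Phi(X)\in A]+2\eta .$$

The matching lower bound follows from $X^-$.

Let $\mathcal N$ consist of the laws of all maps whose $r$ coordinates are thresholds of polynomials of degree at most $D$. These polynomials form a space of dimension $k\le(N+1)^D$. By Sauer's lemma there are at most $(2^N+1)^k\le2^{(N+1)k}$ choices for each coordinate. □

*Proof of theorem 4(a).* Put $\eta=\epsilon/96$, $t_0=T\lceil\log_2(1/\eta)\rceil$ and $k=\lceil\log_2(t_0/\eta)\rceil$. Round $F$ down to a multiple of $2^{-k}$, obtaining a monotone function $\tilde F$. Starting from the all-zero window, generate $t_0$ tokens by

$$v_t=\mathbb 1\big[I_t\ge2^k(1-\tilde F(v_{t-m:t-1}))\big],$$

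where $I_t$ is an integer whose $k$ binary digits are fresh fair coins. By induction, the final window is a monotone function of the $N=kt_0$ coins. Rounding changes its law by at most $t_02^{-k}\le\eta$ in total variation, so this law is within $2\eta$ of $\pi^{(m+1)}$. Lemma 5 with $r=m+1$ therefore gives a set $\mathcal N$, independent of $f$, that contains some $\nu^*$ with $\rho(\nu^*,\pi^{(m+1)})\le4\eta$.

We select from $\mathcal N$ by the minimum distance method of Yatracos [1985]. For each pair in $\mathcal N$, choose an up-set attaining their $\rho$-distance, and let $\mathcal A$ be the family of chosen sets. Since $N=O(T\ln^2(T/\epsilon))$ and $r\le T$,

$$\ln|\mathcal A|\le2\ln|\mathcal N|\le\exp\big(O(\epsilon^{-1}\sqrt T\ln^3(T/\epsilon))\big).$$

Let $B=\lceil\ln(2|\mathcal A|/\delta)/(2\eta^2)\rceil$, and let $\hat\mu$ be the empirical law of the windows $v_{it_0+1:it_0+m+1}$ for $1\le i\le B$. This uses at most $(B+1)t_0$ tokens. Given the preceding windows, each has law within $\eta$ of $\pi^{(m+1)}$. By Azuma–Hoeffding, with probability at least $1-\delta$,

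$$|\hat\mu(A)-\pi^{(m+1)}(A)|\le2\eta\quad\text{for all }A\in\mathcal A .$$

Let $\hat\nu$ minimize $\max_{A\in\mathcal A}|\nu(A)-\hat\mu(A)|$ over $\nu\in\mathcal N$. The value at $\nu^*$ is at most $6\eta$, so $\rho(\hat\nu,\nu^*)\le12\eta$ and

$$\rho(\hat\nu,\pi^{(m+1)})\le16\eta. \tag{1}$$

If $d=2^m$, we instead let $\mathcal A$ contain all up-sets, of which there are at most $2^{2^{m+1}}$, and take $\hat\nu=\hat\mu$. Then (1) holds again. In both cases $(B+1)t_0\le M$ when $C$ is large enough.

Finally, define

$$L_\nu(g)=\mathbb E_\nu\big[G^2(v_{1:m})-2v_{m+1}G(v_{1:m})\big],\qquad \widetilde{er}(g)=L_{\hat\nu}(g)-\min_{g'\text{ monotone}}L_{\hat\nu}(g').$$

For monotone $g$, both $G^2$ and $v_{m+1}G$ are monotone, so (1) gives $|L_{\hat\nu}(g)-L_{\pi^{(m+1)}}(g)|\le48\eta$. Moreover, $L_{\pi^{(m+1)}}(g)=er(f,g)-\mathbb E_\pi F^2$. Since $f$ is monotone, its minimum over monotone models is $-\mathbb E_\pi F^2$. Thus $|\widetilde{er}(g)-er(f,g)|\le96\eta=\epsilon$. □

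For part (b), we want the source to visit many incomparable contexts, since it can then behave arbitrarily on each of them. The random DNF of Talagrand [1996] uses about $R^2$ coins to select, with constant probability, exactly one of $2^R$ incomparable terms. Keeping those coins in the context would only allow $R\approx\sqrt m$.

The key step is to make such a selection while remembering only $\tilde O(R)$ bits. We arrange the terms as the paths of a critical branching process, whose surviving individuals have few ancestors.

**Lemma 6.** *For all large $R$ there are integers $J\in[R,2R]$ and $R\le W=O(R\ln^2R)$, monotone maps*

$$\mathrm{step}_1,\dots,\mathrm{step}_J:\{0,1\}^W\times\{0,1\}^R\to\{0,1\}^W,$$

*an antichain $\mathcal Z\subseteq\{0,1\}^W$, and disjoint sets $E_z\subseteq(\{0,1\}^R)^J$ for $z\in\mathcal Z$, with the following properties. If $X=(X_1,\dots,X_J)\in E_z$, the recursion $Y_0=0$, $Y_j=\mathrm{step}_j(Y_{j-1},X_j)$ ends at $Y_J=z$. For uniform $X$,*

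$$\mathbb P[X\in E_z]\le2^{-R},\qquad\sum_{z\in\mathcal Z}\mathbb P[X\in E_z]\ge\frac1{200}.$$

*Proof of lemma 6.* Choose the integer $b$ with $\lambda=R2^{-b}\in(1/48,1/24]$, and put $J=R+b$. Take a forest with $R$ roots at depth 0. Nodes of depth below $R$ have two children, and nodes of depths $R,\dots,J-1$ have one.

Regard a uniform $X$ as a subset of the *cells* $[J]\times[R]$. Independently assign to each node of depth $j\ge1$ a uniformly random cell of row $j$. Let $C(u)$ be the set of cells on the path from the root to $u$. Call $u$ *alive* if $C(u)\subseteq X$, and let $Z_j$ count the alive nodes of depth $j$.

**One leaf survives with constant probability.** We have $\mathbb EZ_J=R2^{R-J}=\lambda$. Two distinct leaves whose paths share $i$ non-root nodes are both alive with probability

$$2^{-i}\Big(\frac14+\frac1{4R}\Big)^{J-i}\le e^22^{i-2J}.$$

For each $0\le i<R$, a given leaf has $2^{R-1-i}$ such partners in its own tree. It has $(R-1)2^R$ partners in other trees, all with $i=0$. Summing gives $\mathbb E[Z_J(Z_J-1)]\le\frac32e^2\lambda^2\le12\lambda^2$. Therefore

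$$\mathbb P[Z_J=1]\ge\mathbb EZ_J-\mathbb E[Z_J(Z_J-1)]\ge\lambda/2>1/96 .$$

**The survivors have few ancestors.** Let $S_j$ be the union of the sets $C(u)$ over alive nodes $u$ of depth $j$. Let $p_j$ be the fraction of ones in $X_j$, and put $\Pi_j=\prod_{i\le j}2p_i$ and $K=1000$. The sequence $\Pi_j$ is a nonnegative martingale of mean 1. By the maximal inequality, with probability at least $0.999-o(1)$ we have $0<\Pi_j\le K$ for all $j\le R$. Fix such an $X$.

Given $X$, the cells of different nodes lie in $X$ independently, with probability $p_j$ at depth $j$. So $Z_j/\Pi_j$, for $j\le R$, is a martingale of mean $R$. With probability at least $0.999$,

$$Z_j\le KR\,\Pi_j\quad\text{for all }j\le R. \tag{2}$$

For $i\le j\le R$, let $\theta_{i,j}$ be the probability that an alive node of depth $i$ has an alive descendant of depth $j$, so that $\theta_{j,j}=1$. Then $\theta_{i-1,j}=2p_i\theta_{i,j}(1-p_i\theta_{i,j}/2)$. As in the classical survival estimates [Agresti, 1975], taking reciprocals and using $1/(1-x)\ge1+x$ gives

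$$\frac1{\Pi_{i-1}\theta_{i-1,j}}\ge\frac1{\Pi_i\theta_{i,j}}+\frac1{4K}.$$

Hence $\Pi_i\theta_{i,j}\le4K/(j-i)$ for $i<j$.

Let $N_{i,j}$ count the nodes of depth $i$ with an alive descendant of depth $j$. Given the first $i$ levels, it is binomial with mean $Z_i\theta_{i,j}$. This mean is at most $4K^2R/(j-i)$ whenever $Z_i\le KR\,\Pi_i$. By the Chernoff bound and a union bound, outside an event of probability $1/R$, (2) implies

$$N_{i,j}\le\frac{24K^2R}{j-i}+3\log_2R\quad\text{for all }1\le i<j\le R .$$

For $j\le R$ we have $|S_j|\le Z_j+\sum_{1\le i<j}N_{i,j}$, and for $j>R$ we have $|S_j|\le|S_R|+bZ_R$. So there is an integer $s$ with $R\le s=O(R\ln R)$ such that, unconditionally, $\max_j|S_j|\le s$ with probability at least $0.998-o(1)$.

**The ancestors can be stored monotonically.** We use a Bloom filter [Bloom, 1970]. Put $k=\lceil4\log_2R\rceil$ and $W=2ks$, and give each cell $k$ independent uniform positions in $[W]$. Let $\mathrm{enc}(S)\in\{0,1\}^W$ mark all positions of the cells in $S$. Let $\mathrm{dec}(y)$ be the set of cells all of whose positions are marked in $y$. Both maps are monotone, and $S\subseteq\mathrm{dec}(\mathrm{enc}(S))$. If $S$ is fixed and $|S|\le s$, a cell outside $S$ lies in $\mathrm{dec}(\mathrm{enc}(S))$ with probability at most $2^{-k}\le R^{-4}$.

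Call $X$ *good* if $Z_J=1$ and $\mathrm{dec}(\mathrm{enc}(S_j))=S_j$ for every $j$. The sets $S_j$ are independent of the positions, so $X$ is good with probability at least

$$1/96-0.002-o(1)-J\cdot JR\cdot R^{-4}\ge1/200 .$$

Fix cells and positions for which at least a $1/200$ fraction of all $X$ are good. Viewing $x$ as a subset of $[R]$, define the monotone maps

$$\mathrm{step}_j(y,x)=\mathrm{enc}\Big(\bigcup\big\{C(u):u\text{ has depth }j,\ C(u)\subseteq\mathrm{dec}(y)\cup(\{j\}\times x)\big\}\Big).$$

A node $u$ of depth $j$ is alive exactly when $C(u)\subseteq S_{j-1}\cup(\{j\}\times X_j)$. By induction, $Y_j=\mathrm{enc}(S_j)$ for good $X$.

Let $\mathcal Z$ be the set of values of $Y_J$ on good $X$, and let $E_z$ be the set of good $X$ with $Y_J=z$. For $X\in E_z$, the set $\mathrm{dec}(z)=S_J$ has exactly $J$ cells and is contained in $X$. Thus $\mathbb P[X\in E_z]\le2^{-J}$. If $z\le z'$ in $\mathcal Z$, then $\mathrm{dec}(z)\subseteq\mathrm{dec}(z')$. These sets have the same size, so they are equal, and encoding them gives $z=z'$. □

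We now build a source that runs this program repeatedly. A source has no clock, so it must write the stage of the computation into the text. A long run of ones starts the program and a long run of zeros stops it. After selecting $z$, the source slightly biases its tokens according to a secret string attached to $z$.

**Parameters.** Take $R$ large and the objects of lemma 6, and set $\mathrm{step}_j(y,x)=y$ for $j>J$. Put

$$w=\lceil10^6\ln R\rceil,\qquad H=\{3(i+2wi^2):i\in[w]\},\qquad\Delta=10w^3,\qquad P=(2W+4J+3)\Delta .$$

The elements of $H$ lie in $[3,\Delta)$ and are at least 3 apart. A nonzero difference of two elements, divided by 3, determines $i-i'$ by reduction modulo $2w$, and then determines $i+i'$. Hence two distinct translates of $H$ share at most one point.

Let $\ell$ be the least integer with $\Lambda:=0.55^{-\ell}\ge10^{13}JP$. Then

$$\ell=O(\ln R),\qquad P=O(R\ln^5R),\qquad\Lambda\le2\cdot10^{13}JP=O(R^2\ln^5R). \tag{3}$$

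The secret $\sigma$ consists of bits $\sigma_{z,j,r}$ for $z\in\mathcal Z$, $J\le j<2J$ and $0\le r<P$.

**Writing.** A *frame* is a block of $P$ tokens, divided into slots of length $\Delta$ that are numbered from 0. A frame at stage $j\in\{0,\dots,2J-1\}$ with state $y\in\{0,1\}^W$ occupies the slots

$$I(j,y)=\{0,1\}\cup\{2i+1:y_i=1\}\cup\{2W+2j+3\}.$$

Even in a sequence of consecutive frames, the only adjacent occupied slots are slots 0 and 1 of one frame. The signal at offset $0\le r<P$ is

$$\omega_{j,y}(r)=\begin{cases}1&\text{if }r\in\Delta\cdot I(j,y)+H,\\ \frac14\max\{\sigma_{z,j,r}:z\in\mathcal Z,\ z\le y\}&\text{otherwise, if }j\ge J,\\ 0&\text{otherwise,}\end{cases}$$

where $\max\emptyset=0$. It is monotone in $y$.

**Reading.** For each time $s$, define

$$\begin{aligned}
\mathrm{start}(s)&=v_{s-\ell}\cdots v_{s-1},\\
\mathrm{pulse}(s)&=\mathbb 1\Big[\sum_{h\in H}v_{s+h}\ge0.515\,w\Big],\\
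\mathrm{stage}_j(s)&=\mathrm{pulse}(s)\,\mathrm{pulse}(s+\Delta)\,\mathrm{pulse}(s+(2W+2j+3)\Delta),\\
y(s)_i&=\mathrm{pulse}(s+(2i+1)\Delta)\qquad(i\in[W]),\\
x(s)_i&=v_{s+(2i+1)\Delta-1}\qquad(i\in[R]).
\end{aligned}$$

Thus the coins $x(s)$ are the last tokens of the unoccupied slots $2,4,\dots,2R$ of a frame beginning at $s$.

**The source.** Set $\Gamma_t=0$ if $v_{t-2P:t-1}$ contains $\ell$ consecutive zeros. Otherwise let $\Gamma_t$ be the largest of the numbers

$$\mathrm{start}(s)\,\omega_{0,0}(t-s),\qquad\mathrm{stage}_{j-1}(s-P)\;\omega_{j,\,\mathrm{step}_j(y(s-P),\,x(s-P))}(t-s), \tag{4}$$

over $t-P<s\le t$ and $1\le j<2J$. The source $f_\sigma$ sets $v_t=1$ with probability

$$F_t=\begin{cases}0.45&\text{if }v_{t-2}=v_{t-1}=0,\\ 0.5+0.05\,\Gamma_t&\text{if }v_{t-2}\ne v_{t-1},\\ 0.55&\text{if }v_{t-2}=v_{t-1}=1.\end{cases} \tag{5}$$

Every quantity in (4) is monotone in the tokens, and so is the absence of a run of zeros. Hence $\Gamma_t\in[0,1]$ is a monotone function of $v_{t-2P:t-1}$, the same function at every $t$, and so is $F_t$. We regard $f_\sigma$ as a monotone source of any context length $m\ge2P$.

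The first and last cases of (5) make the frequency of long runs almost independent of the signal. This is what allows the source to mix.

**Lemma 7.** *(i) After $\ell$ consecutive zeros, the future tokens and probabilities of $f_\sigma$ have the same law as after an all-zero past.*

*(ii) Consider any process of the form (5) with $\Gamma_t\in[0,1]$. From any past, it completes a run of $\ell$ new zeros within $8\Lambda$ steps with probability at least $1/2$. The same holds for ones.*

*(iii) The mixing time of $f_\sigma$ is at most $m+1+16\Lambda$.*

*Proof of lemma 7.* While the run lies within the last $2P$ tokens, $\Gamma_t=0$. After that, no token preceding the run is read. This proves (i).

Generate tokens as $v_t=\mathbb 1[U_t\le F_t]$, with $U_t$ independent and uniform on $[0,1]$. Two uniforms above $0.55$, followed by $\ell-2$ uniforms above $0.45$, force $\ell$ zeros. Make successive attempts at this pattern, beginning a new attempt after each failure. An attempt has expected length at most $1/0.45$ and succeeds with probability $0.45^2\,0.55^{\ell-2}$. By Wald's identity, the expected time to success is at most $4\Lambda$. Markov's inequality gives (ii), and the case of ones is symmetric.

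Two copies of $f_\sigma$ driven by the same uniforms agree from the forced run onwards. That run is completed within $16\Lambda$ steps with probability at least $3/4$. After a further $m+1$ steps their windows coincide, which proves (iii). □

To analyze $f_\sigma$, we compare it with a *scripted process* that runs the program once and never misreads. Start with $v_t=0$ for $t\le0$. Let $\tau$ be the first $s$ with $\mathrm{start}(s)=1$, and put

$$s_j=\tau+jP,\qquad X_j=x(s_{j-1}),\qquad Y_0=0,\qquad Y_j=\mathrm{step}_j(Y_{j-1},X_j).$$

Let $\Gamma^*_t=\omega_{j,Y_j}(t-s_j)$ if $s_j\le t<s_{j+1}$ for some $0\le j<2J$, and let $\Gamma_t^*=0$ otherwise. This is determined by the tokens before $t$. The scripted process uses the probabilities $F_t^*$ given by (5) with $\Gamma^*_t$ in place of $\Gamma_t$. For this process, define the disjoint events

$$\mathcal E_z=\{\tau\le8\Lambda+1,\ v_\tau=0,\ (X_1,\dots,X_J)\in E_z\}.$$

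They are determined by the tokens before $s_J$, which are generated without using $\sigma$. On each of them, $s_{2J}\le9\Lambda$. Put $\beta=10^{-10}$. The following estimates are proved in section 5.

**Lemma 8.** *For large $R$ and every $\sigma$:*

*(i) $\mathbb P[\mathcal E_z]\le2^{1-R}$ for every $z$, and $\sum_z\mathbb P[\mathcal E_z]\ge1/2000$.*

*(ii) Drive the scripted process and $f_\sigma$ by the same uniforms, both from an all-zero past. Outside an event of probability at most $\beta$, if some $\mathcal E_z$ occurs, then the two processes have the same tokens and $F_t=F_t^*$ for all $1\le t<s_{2J}$.*

*Proof of theorem 4(b).* Take $R=\lfloor c'\min\{\sqrt T,m\}/\ln^5m\rfloor$. By (3), a small enough absolute constant $c'$ ensures $2P\le m$ and $1+16\Lambda\le T/2$. Since $m\le T/2$, lemma 7 gives $f_\sigma\in\mathcal F(m,T)$ for every $\sigma$. Choose $\sigma$ uniformly at random. We show that any one model is accurate for very few secrets.

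Fix a function $h$ from finite binary strings to $[0,1]$. For $f_\sigma$ started from an all-zero past, put

$$\mathrm{loss}_\sigma(h)=\mathbb E\sum_{1\le t\le9\Lambda}\big(F_t-h(v_{1:t-1})\big)^2 .$$

For the scripted process with the same $\sigma$, put

$$L_z=\frac1{JP}\,\mathbb E\Big[\mathbb 1_{\mathcal E_z}\sum_{s_J\le t<s_{2J}}\big(F_t^*-h(v_{1:t-1})\big)^2\Big].$$

Lemma 8(ii) gives $\mathrm{loss}_\sigma(h)\ge JP\,(\sum_zL_z-\beta)$.

On $\mathcal E_z$ we have $Y_j=z$ for $j\ge J$. Since $\mathcal Z$ is an antichain, $L_z$ depends only on the bits $\sigma_{z,\cdot,\cdot}$. Hence the $L_z$ are independent functions of $\sigma$, and $0\le L_z\le\mathbb P[\mathcal E_z]$.

To bound their means, fix $J\le j<2J$ and an offset $r$ in an even slot other than slot 0. There are at least $P/3$ such offsets. Put $t=s_j+r$. Given $\mathcal E_z$, the event $v_{t-2}\ne v_{t-1}$ has probability at least $0.45$, and on this event

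$$F^*_t=0.5+\sigma_{z,j,r}/80 .$$

The bit $\sigma_{z,j,r}$ has not been used before time $t$, so it is independent of the preceding text. Its conditional variance contributes at least $160^{-2}$ to the expected squared error. Therefore

$$\mathbb E_\sigma\sum_zL_z\ge\frac1{2000}\cdot\frac13\cdot\frac{0.45}{160^2}\ge3\beta .$$

Since $\sum_z\mathbb P[\mathcal E_z]^2\le2^{1-R}$, Hoeffding's inequality yields

$$\mathbb P_\sigma[\mathrm{loss}_\sigma(h)\le\beta JP]\le\mathbb P_\sigma\Big[\sum_zL_z\le2\beta\Big]\le\exp(-\beta^22^R). \tag{6}$$

Now fix a model $g$. For $u\in\{0,1\}^m$, let $h_u(v)$ be the value of $G$ on the last $m$ tokens of $u$ followed by $v$. Run $f_\sigma$ from stationarity. With probability at least $1/2$ it completes $\ell$ zeros by time $8\Lambda$. Applying the strong Markov property and lemma 7(i) at the first such time gives

$$17\Lambda\cdot er(f_\sigma,g)\ge\tfrac12\min_u\mathrm{loss}_\sigma(h_u).$$

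Take $\epsilon_0=10^{-25}$, so that $34\Lambda\epsilon_0\le\beta JP$ by (3). Then (6) and a union bound over $u$ give

$$\mathbb P_\sigma[er(f_\sigma,g)\le\epsilon_0]\le2^m\exp(-\beta^22^R).$$

We finish by counting outputs, as in Benedek and Itai [1991]. Once its internal randomness is fixed, an algorithm that reads $M$ binary tokens has at most $2^M$ possible outputs. Its success probability, averaged over $\sigma$, is therefore at most $2^{M+m}\exp(-\beta^22^R)$. For large $m$ we have $m\le2^{R/2}$, so this is below $0.01$ whenever $M\le2^{R/2}$. This proves (b).

For the last assertion of the theorem, (b) is the lower bound. For the upper bound, apply (a) with $\delta=1/3$ and output a monotone $g$ with $\widetilde{er}(g)=0$. For fixed $\epsilon$, this gives $\ln M^*=O(\sqrt T\ln^3m)$ when $T\le m^2$, and $\ln M^*=O(m)$ when $m^2<T\le2^m$. □

## 5 Appendix: Why the Source Follows the Script

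*Proof of lemma 8.* All probabilities below refer to the scripted process with a fixed $\sigma$.

**The coins are nearly fair.** Each coordinate of $X=(X_1,\dots,X_J)$ is the last token of a slot throughout which $\Gamma^*_t=0$. In such a slot, (5) gives

$$\mathbb E[2v_t-1\mid\text{past}]=0.05\big((2v_{t-1}-1)+(2v_{t-2}-1)\big).$$

Conditional on everything before the slot, the bound on $|\mathbb E[2v_t-1]|$ thus shrinks by a factor of 10 every two steps. The last token takes each value with conditional probability in $\frac12(1\pm10^{-\Delta/2})$. There are $JR\le2R^2$ coordinates. So for large $R$, given $\tau$ and $v_{1:\tau}$, every value of $X$ has probability between $\frac12\cdot2^{-JR}$ and $2\cdot2^{-JR}$.

Lemma 7(ii) gives $\mathbb P[\tau\le8\Lambda+1]\ge1/2$, and $v_\tau=0$ with conditional probability $0.45$. By lemma 6,

$$\mathbb P[\mathcal E_z]\le2^{1-R},\qquad\sum_z\mathbb P[\mathcal E_z]\ge\frac12\cdot0.45\cdot\frac12\cdot\frac1{200}\ge\frac1{2000}.$$

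This proves (i).

**Pulses are read correctly.** Let

$$Q=\bigcup_{0\le j<2J}\big(s_j+\Delta\cdot I(j,Y_j)\big)$$

be the set of times at which occupied slots begin. Its points are at least $\Delta$ apart. Whether $s\in Q$ is determined by the tokens before $s$. Since $\min H\ge3$, whether $t\in Q+H$ is determined by the tokens up to time $t-3$.

Condition on those tokens, for $t\ge3$. The probabilities of $(v_{t-2},v_{t-1})=(1,1)$ and $(0,0)$ differ by at most $0.55^2-0.45^2=0.1$. The probability of $v_{t-2}\ne v_{t-1}$ lies in $[0.45,0.55]$. If $t\in Q+H$, then $\Gamma^*_t=1$, and the conditional mean of $v_t$ is at least

$$0.5-0.005+0.05\cdot0.45=0.5175 .$$

Otherwise $\Gamma_t^*\le1/4$, and the conditional mean is at most

$$0.5+0.005+0.05\cdot0.55/4<0.512 .$$

Times $t\le2$ are not in $Q+H$, and the second bound holds for them too.

If $s\in Q$, all points of $s+H$ lie in $Q+H$. If $s\notin Q$, at most two do: at most two points $s'\in Q$ satisfy $|s-s'|<\Delta$, and each translate $s'+H$ meets $s+H$ at most once. The conditional means along $s+H$ therefore sum to at least $0.5175w$ in the first case, and to at most $0.512w+2$ in the second.

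The points of $H$ are at least 3 apart, so Azuma–Hoeffding applies along $s+H$. With deviation $0.002w$ it gives

$$\mathbb P\big[\mathrm{pulse}(s)\ne\mathbb 1[s\in Q]\big]\le2\exp(-2\cdot0.002^2w)\le2R^{-8}.$$

Call it a *misreading* if this happens for some $s\le9\Lambda$. It cannot happen for $s\le-\Delta$, so by (3) a misreading has probability $o(1)$, uniformly in $\sigma$.

**Long runs are far apart.** Say that a run ends at $t$ if $v_{t-\ell+1:t}$ is constant. Call it a *collision* if runs end at times $t$ and $t'\le9\Lambda$, where $t=0$ or $t\ge\ell$, and $\ell\le t'-t\le3JP$. For $t'\ge\ell$, given the tokens up to time $t'-\ell$, a run ends at $t'$ with probability at most $2\cdot0.55^\ell=2/\Lambda$. A collision therefore has probability at most

$$\Big(1+9\Lambda\cdot\frac2\Lambda\Big)\cdot3JP\cdot\frac2\Lambda\le\frac{114}{10^{13}} .$$

For large $R$, the probability of a misreading or a collision is at most $\beta$.

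**The two processes agree.** Suppose that some $\mathcal E_z$ occurs, with no misreading and no collision. Evaluate the rule $\Gamma_t$ on the scripted text, for $1\le t<s_{2J}$.

Among the times $s\le t$, only $\tau$ can have $\mathrm{start}(s)=1$. Earlier times are excluded by the definition of $\tau$, the times $\tau<s\le\tau+\ell$ by $v_\tau=0$, and later times by the absence of collisions.

Since pulses are read correctly and adjacent occupied slots occur only at the beginning of a frame, $\mathrm{stage}_{j-1}(s-P)=1$ exactly when $s=s_j$. In that case $y(s-P)=Y_{j-1}$ and $x(s-P)=X_j$. So the largest number in (4) is exactly $\Gamma^*_t$.

It remains to check that no run of zeros overrides this value. For $t<\tau$ the value is already 0. For $t\ge\tau$, note that runs end at both $0$ and $\tau-1$, so $\tau-1>3JP$. The window $v_{t-2P:t-1}$ thus lies at positive times. A run of $\ell$ zeros inside it would be disjoint from the run of ones ending at $\tau-1$ and would end within $3JP$ of it, which would be a collision.

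Hence $\Gamma_t=\Gamma_t^*$ on the scripted text for all $1\le t<s_{2J}$. Since both processes use the same uniforms, induction on $t$ proves (ii). □
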